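# Limits of converse duality for the multiobjective Weber and minimax location models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wanka, Boţ and Vargyas proved weak and strong duality for the multiobjective Weber, the biobjective Weber-minimax and the multiobjective minimax problem in an arbitrary normed space. We study how far converse duality can be added to these results. The facilities are compact convex sets, the weights are positive, and all distances are measured in the norm of the space.

For every $l\ge1$ we construct an equivalent norm on $c_0$ in which converse duality holds for all Weber problems with $l$ objectives, but fails for a problem with $l+1$ objectives and $\max\{3,l+1\}$ point facilities. No such example has fewer facilities.

For minimax problems, by contrast, the number of objectives is irrelevant. Converse duality holds for all Weber-minimax problems in a space exactly when it holds for all Weber problems with any number of objectives. Finally, we determine all possible joint values of the least numbers of facilities at which converse duality fails in the three models.

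**Keywords**: multiobjective duality, converse duality, location problems, Weber problem, minimax problem, renorming

The aim of this paper is to find the limits of the duality theory of Wanka, Boţ and Vargyas [15]. They attach a vector dual to a multiobjective location problem in a normed space. They show that the value of every properly efficient location is the value of an efficient dual solution. The reverse assertion, called converse duality, is not considered there. It would guarantee that every efficient dual value is realized by a location.

The standard converse duality theorems assume that the upper image of the primal problem is closed (see [1], [2], [6]). With bounded facilities this is automatic in reflexive spaces; compare the scalar existence result in [5]. For one objective, converse duality just says that an optimal location exists. Every nonreflexive Banach space can be renormed so that some finite set has no Chebyshev center, or no Weber point ([8], [9], [12], [14]; see also the examples in [10]).

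The closest positive result is due to Veselý [13, Theorem 2.7] and was extended in [3]. If a finite tuple of points in a Banach space has weighted Chebyshev centers for all positive weights, then every continuous, monotone and coercive function of the distances attains its minimum. In this sense the scalar minimax problem controls all the others.

The duals of the Weber and the minimax problem differ in only one type of constraint [15, Remark 4]. One might therefore expect the scalar Weber problem to control the multiobjective one. We show that no fixed number of objectives does so.

Let $m_W(l)$ and $m_M(l)$ be the least numbers of compact convex facilities for which converse duality fails in some Weber or minimax problem with $l$ objectives, and let $m_{WM}$ be the corresponding number for the Weber-minimax problem. The value $\infty$ is allowed. We prove that in every normed space
$$3\le m_M(1)=m_M(2)=\dots\le m_{WM}=\min_l m_W(l),$$
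$$m_W(l+1)=m_W(l)\quad\text{or}\quad l+1\le m_W(l+1)<m_W(l).$$
Our main result, Theorem 5, is that there are no further restrictions: every system of numbers satisfying these relations belongs to an equivalent norm on $c_0$. The earlier counterexamples cited above fail already for one objective. To our knowledge, no space was known in which converse duality holds for all Weber problems with $l$ objectives and fails with $l+1$.

Sections 1 and 2 establish the relations. Section 3 introduces a general family of norms, which is specialized in Section 4. The Weber and minimax problems for these norms are treated in Sections 5 and 6, and the main result follows in Section 7.

# 1 The multiobjective location problem and its dual

Let $(X,\|\cdot\|)$ be a real normed space, and let $A_1,\dots,A_m$ be nonempty compact convex subsets of $X$ with empty intersection. Put $d_j(x)=\inf_{p\in A_j}\|x-p\|$ and $d=(d_1,\dots,d_m)$. Inequalities between vectors or sequences are understood componentwise, and $\mathbf 1=(1,\dots,1)$.

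Let $\Phi=(\Phi_1,\dots,\Phi_l)$ consist of monotonic norms on $\mathbb R^m$, which means that $\Phi_i(r)\le\Phi_i(r')$ whenever $|r_j|\le|r'_j|$ for all $j$. The primal problem is
$$(P)\qquad \operatorname*{v-min}_{x\in X}F(x),\qquad F(x)=\Phi(d(x)).$$
We are interested in three particular cases, always with positive weights:

- the *Weber problem*, $\Phi_i(r)=\sum_j w^i_j|r_j|$;
- the *Weber-minimax problem*, $l=2$, $\Phi_1(r)=\sum_jw_j|r_j|$, $\Phi_2(r)=\max_jw_j|r_j|$;
- the *minimax problem*, $\Phi_i(r)=\max_jw^i_j|r_j|$.

For $\lambda\in\mathbb R^l_+$ let $\operatorname{val}(\lambda)=\inf_{x\in X}\langle\lambda,F(x)\rangle$. A point is *properly efficient* if it attains this infimum for some $\lambda\in\operatorname{int}\mathbb R^l_+$.

The dual $(D)$ of [15, Section 5] asks for the Pareto maximal values of $h=(h_1,\dots,h_l)$, where
$$h_k(I,a,q,\lambda,t)=-\frac1{l\lambda_k}\sum_{j\in I}\Big(\sum_{i=1}^l\lambda_ia^i_j\Big)d_j^*(q_j)+t_k .$$
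Here $d_j^*$ is the conjugate function of $d_j$. The variables $a^i\in\mathbb R^m_+$, $q_j\in X^*$, $\lambda\in\operatorname{int}\mathbb R^l_+$ and $t\in\mathbb R^l$ satisfy
$$\Phi_i^0(a^i)\le1,\qquad I=\Big\{j:\sum_i\lambda_ia^i_j>0\Big\},\qquad \sum_{j\in I}\Big(\sum_i\lambda_ia^i_j\Big)q_j=0,\qquad\langle\lambda,t\rangle=0,$$
where $\Phi_i^0$ is the dual norm. Points at which $h$ is not finite are discarded.

We need only the following fact [15, Theorem 8]. *For each fixed $\lambda\in\operatorname{int}\mathbb R^l_+$, the maximum of $\langle\lambda,h\rangle$ over the remaining variables is attained and equals $\operatorname{val}(\lambda)$.*

**Definition 1.** *Converse duality holds for $(P)$ if every efficient value of $(D)$ equals $F(\bar x)$ for some properly efficient $\bar x\in X$.*

Consider the convex sets
$$U=d(X)+\mathbb R^m_+,\qquad V=F(X)+\mathbb R^l_+ .$$
Their closures are related by
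$$\overline V=\Phi(\overline U)+\mathbb R^l_+. \tag{1}$$
The inclusion $\supseteq$ follows from the monotonicity and continuity of $\Phi$. The other inclusion holds because $d(x_\nu)$ has a convergent subsequence whenever $F(x_\nu)$ is bounded.

The next proposition is the usual separation argument behind converse duality (cf. [1], [6]).

**Proposition 1.** *A vector $u$ is an efficient value of $(D)$ if and only if $u\in\overline V$ and $\langle\lambda,u\rangle=\operatorname{val}(\lambda)$ for some $\lambda\in\operatorname{int}\mathbb R^l_+$. Converse duality holds if and only if all these vectors belong to $V$. In particular, it holds if $V$ or $U$ is closed.*

*Proof.* Let $\lambda\in\operatorname{int}\mathbb R^l_+$. Every $u$ with $\langle\lambda,u\rangle=\operatorname{val}(\lambda)$ is a dual value: take an optimal $(I,a,q)$ and $t_k=u_k-\operatorname{val}(\lambda)/(l\lambda_k)$.

Suppose that in addition $u\in\overline V$. A dual value $u'\ge u$, $u'\ne u$, with multiplier $\lambda'$ would give
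$$\operatorname{val}(\lambda')\ge\langle\lambda',u'\rangle>\langle\lambda',u\rangle\ge\operatorname{val}(\lambda').$$
Hence $u$ is efficient.

Conversely, let $u$ be an efficient dual value with multiplier $\lambda$. Then $\langle\lambda',u\rangle\ge\operatorname{val}(\lambda')$ for all $\lambda'\in\operatorname{int}\mathbb R^l_+$, since otherwise $u+\varepsilon\mathbf 1$ would be a dual value for some $\varepsilon>0$. For $\lambda'=\lambda$ we have equality. If $u\notin\overline V$, separation gives $\lambda''\ge0$ with $\langle\lambda'',u\rangle<\operatorname{val}(\lambda'')$. Then $\langle\lambda+\lambda'',u\rangle<\operatorname{val}(\lambda+\lambda'')$, a contradiction.

Finally, if $F(\bar x)\le u$ for such a vector $u$, then $F(\bar x)=u$ and $\bar x$ is properly efficient. If $U$ is closed, so is $V$ by (1). □

**Proposition 2.** *Fix $\Phi$. If converse duality holds for every choice of point facilities $p_1\in A_1,\dots,p_m\in A_m$, then it holds for $A_1,\dots,A_m$.*

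*Proof.* Let $u$ and $\lambda$ be as in Proposition 1. Choose $x_\nu$ with $d(x_\nu)\to r$ and $\Phi(r)\le u$. Along a subsequence, nearest points to $x_\nu$ in $A_j$ converge to some $p_j\in A_j$, and so $\|x_\nu-p_j\|\to r_j$.

Let $V_p$ be the set $V$ formed with these points. Then $u\in\overline{V_p}$ and $V_p\subseteq V$, so $u$ minimizes $\langle\lambda,\cdot\rangle$ over $\overline{V_p}$. By the hypothesis and Proposition 1, $u\in V_p\subseteq V$. □

**Definition 2.** *We denote by $m_W(l)$ the least $m$ for which converse duality fails in some Weber problem in $X$ with $l$ objectives and $m$ facilities. The numbers $m_M(l)$ and $m_{WM}$ are defined likewise for the minimax and the Weber-minimax problem. If there is no such $m$, the value is $\infty$.*

By Proposition 2, these numbers do not change if only point facilities are admitted.

*Remark 1.* If all closed bounded convex sets are admitted, the three models behave alike in Banach spaces. Proposition 1 does not use compactness, and in a reflexive space $U$ is closed by weak compactness.

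In a nonreflexive Banach space, James' theorem [7] gives a functional $f$ of norm one that does not attain its norm. Take $A_1=\{0\}$ and $A_2=\{x:f(x)=1,\ \|x\|\le2\}$. Then $\overline U=\{r\ge0:r_1+r_2\ge1\}$ and $d(0)=(0,1)$, while $d_1(x)+d_2(x)>1$ for $x\neq0$. With the weights $(1,2)$ in every objective, none of the three models has a properly efficient point, although efficient dual values exist.

# 2 Converse duality for the three location models

From now on the facilities are points $p_1,\dots,p_m$, not all equal. If $r\in\overline U$ and $r_j=0$, then $d(p_j)\le r$. Consequently,
$$\overline U\setminus U\subseteq\operatorname{int}\mathbb R^m_+. \tag{2}$$

We call $(w,r)$ a *supporting pair* if $w\in\operatorname{int}\mathbb R^m_+$ and $r$ minimizes $\langle w,\cdot\rangle$ over $\overline U$. Consider the following condition.

$(S_l)$ *For every supporting pair $(w,r)$ and every subspace $L\subseteq\mathbb R^m$ with $w\in L$ and $\dim L\le l$, there is $x\in X$ with $d(x)-r\in L^\perp$.*

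Clearly $(S_{l+1})$ implies $(S_l)$. For $l\ge m$, the condition says that $r\in d(X)$ for every supporting pair.

Part (3) of the next theorem is essentially Veselý's result, and we use his choice of weights. The passage from a monotonic norm to a weighted sum in part (2) is classical (cf. [4]).

**Theorem 1.** *Fix $p_1,\dots,p_m$ and $l\ge1$.*

*(1) Converse duality holds for all Weber problems with $l$ objectives if and only if $(S_l)$ holds. This is also equivalent to the closedness of $V$ for all these problems.*

*(2) Converse duality holds for all Weber-minimax problems if and only if $(S_m)$ holds.*

*(3) Converse duality holds for all minimax problems with $l$ objectives if and only if $U$ is closed.*

*Proof.*

(1) Assume $(S_l)$. Let $W=(w^i_j)$ be a weight matrix and let $u\in\overline V$. Choose a minimal element $u'$ of the compact set $\overline V\cap(u-\mathbb R^l_+)$. By (1), $u'=Wr$ for some $r\in\overline U$.

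As a boundary point of $\overline V$, the vector $u'$ minimizes $\langle\lambda,\cdot\rangle$ over $\overline V$ for some $\lambda\in\mathbb R^l_+\setminus\{0\}$. Thus $(W^T\lambda,r)$ is a supporting pair. Applying $(S_l)$ to the row space of $W$ gives $Wd(x)=u'\le u$. Hence $V$ is closed, which in turn implies converse duality.

Now assume converse duality for all $W$, and let $w,r,L$ be as in $(S_l)$. Choose $c^1,\dots,c^{l-1}$ that together with $w$ span $L$, and put $c^l=-\sum_{i<l}c^i$. For small $\varepsilon>0$ the vectors $w+\varepsilon c^i$ are positive, span $L$ and have mean $w$. Take them as the rows of $W$. By Proposition 1 with $\lambda=\mathbf 1/l$, the vector $Wr$ is an efficient dual value. So $Wd(x)=Wr$ for some $x$.

(2) Assume $(S_m)$, and let $u,\lambda$ be as in Proposition 1. By (1), $u=\Phi(r)$, where $r$ minimizes over $\overline U$ the finite convex function
$$r'\mapsto\lambda_1\sum_jw_jr'_j+\lambda_2\max_jw_jr'_j .$$
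Hence $r$ minimizes $\langle w',\cdot\rangle$ over $\overline U$ for some subgradient $w'$ of this function [11, Theorem 27.4]. Since $w'_j\ge\lambda_1w_j>0$, the pair $(w',r)$ is supporting. So $r\in d(X)$ and $u\in V$.

Conversely, let $(w,r)$ be a supporting pair with $r\notin d(X)$. Then $r\notin U$, and all $r_j$ are positive by (2). Use the weights $1/r_j$ and put
$$\lambda_1=\tfrac12\min_jw_jr_j>0,\qquad\lambda_2=\sum_j(w_jr_j-\lambda_1)>0 .$$
For $r'\in\overline U$ we have
$$\langle w,r\rangle\le\langle w,r'\rangle\le\lambda_1\sum_j\frac{r'_j}{r_j}+\lambda_2\max_j\frac{r'_j}{r_j},$$
with equalities at $r'=r$. Thus $\Phi(r)=(m,1)$ is an efficient dual value. It is not attained, because $F(x)=(m,1)$ forces $d(x)=r$.

(3) If $U$ is closed, Proposition 1 applies. If $r\in\overline U\setminus U$, use the weights $1/r_j$ in every objective. Then $\max_jd_j(x)/r_j$ has infimum $1$ and does not attain it. So $\mathbf 1$ is an efficient dual value outside $V$. □

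**Theorem 2.** *In every real normed space the following assertions hold.*

*(1) The number $m_M(l)=:m_M$ does not depend on $l$.*

*(2) $3\le m_M\le m_{WM}=\min_lm_W(l)$.*

*(3) $m_W(l+1)\le m_W(l)$. If the inequality is strict, then $m_W(l+1)\ge l+1$.*

*Proof.* By Theorem 1(3), $m_M(l)$ is the least number of points for which $U$ can fail to be closed. This proves (1) and, by Proposition 1, also $m_M\le m_{WM}$. For two points the set $U=\{r\ge0:r_1+r_2\ge\|p_1-p_2\|\}$ is closed, so $m_M\ge3$.

An $m$-tuple violates $(S_m)$ if and only if it violates some $(S_l)$. This gives the equality in (2). Finally, $(S_{l+1})$ implies $(S_l)$, and the two conditions coincide for tuples of at most $l$ points. This gives (3). □

# 3 A family of norms on $c_0$

The norms depend on the following data:

- a finite-dimensional Euclidean space $(E,|\cdot|)$;
- a finite set $\mathcal E\subseteq E$ of unit vectors with $|\langle e,e'\rangle|\le\frac12$ for $e\ne e'$;
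- subsets $\mathcal E_2\subseteq\mathcal E_1\subseteq\mathcal E$;
- for each $e\in\mathcal E$, a subspace $T_e\subseteq E$ containing $e$;
- for each $e\in\mathcal E_2$, a linear map $Q_e$ from $E$ to the real polynomials in one variable, with $Q_ee=0$.

Put $X=E\times c_0$ and $Z=E\times\ell_\infty$. For $x=(\xi,y)\in Z$ let
$$R(x)=\sum_{n\ge1}2^{-n}|y_n|,\qquad G(x)=\frac9{10}|\xi|+\frac1{50}\big(\|y\|_\infty+R(x)\big).$$
For $e\in\mathcal E$ let
$$\varphi_e(x)=\operatorname{dist}(\xi,T_e)+\sum_{n\ge1}8^{-n}(-y_n)^++\sum_{n\ge1}8^{-n}\big(\langle e,\xi\rangle-4^n(Q_e\xi)(n)-y_n\big)^+ .$$
The first sum is included only if $e\in\mathcal E_1$, and the second only if $e\in\mathcal E_2$. Thus $\varphi_e(x)=0$ means that
$$\xi\in T_e,\qquad y\ge0\ \text{ if }e\in\mathcal E_1,\qquad y_n\ge\langle e,\xi\rangle-4^n(Q_e\xi)(n)\ \text{ for all }n\text{ if }e\in\mathcal E_2. \tag{3}$$

Set $\varphi_{-e}(x)=\varphi_e(-x)$. For $g\in\pm\mathcal E$ define
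$$B_g(x)=R(x)-\langle g,\xi\rangle,\qquad\psi_g(x)=\max_{0\le\theta\le1}\big\{\theta\varphi_g(x)+\theta^2B_g(x)\big\}.$$
The functions $\varphi_g$ and $\psi_g$ are sublinear and nonnegative. They are bounded by a multiple of $G$, because the polynomials $Q_e\xi$ have bounded degree. Moreover,
$$\psi_g(x)=0\iff\varphi_g(x)=0\ \text{ and }\ B_g(x)\le0. \tag{4}$$

Fix $\delta>0$ with $\delta\psi_g\le G/30$ for all $g$, and put
$$N_g(x)=\langle g,\xi\rangle+\delta\psi_g(x),\qquad\|x\|=\max\big(\{G(x)\}\cup\{N_g(x):g\in\pm\mathcal E\}\big).$$
The function $\|\cdot\|$ is even and sublinear, and it lies between $G$ and a multiple of $G$. So it is a norm on $Z$, and $(X,\|\cdot\|)$ is a Banach space isomorphic to $c_0$.

**Proposition 3.**

*(1) Every bounded sequence in $X$ has a subsequence $(x_\nu)$ for which there is $z\in Z$ with $\|z-p\|\le\liminf_\nu\|x_\nu-p\|$ for all $p\in X$.*

*(2) For $x\in Z\setminus\{0\}$, at most one $g\in\pm\mathcal E$ satisfies $N_g(x)\ge G(x)$.*

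*(3) For $x=(\xi,y)\in Z$ and $g\in\pm\mathcal E$ we have $\|x\|\ge\langle g,\xi\rangle$. Equality implies $\psi_g(x)=\varphi_g(x)=0$.*

*(4) Let $\chi_\nu\in c_0$ consist of $\nu$ ones followed by zeros. If $g\in\pm\mathcal E$ and $-g\notin\mathcal E_1$, then $\|(g,\chi_\nu)\|\to1$.*

*Proof.*

(1) Choose a subsequence converging coordinatewise to some $z\in Z$. By dominated convergence, the values of $R$ and $\varphi_g$ at $x_\nu-p$ tend to their values at $z-p$. The same then holds for $N_g$. The supremum norm is lower semicontinuous under coordinatewise convergence.

(2) If $N_g(x)\ge G(x)$, then $\langle g,\xi\rangle\ge\frac{29}{30}G(x)$. So $\xi\neq0$ and $\langle g,\xi\rangle\ge0.87|\xi|$. Two distinct vectors with this property would satisfy $|g+g'|\ge1.74>\sqrt3$, contrary to $\langle g,g'\rangle\le\frac12$.

(3) This follows from $\|x\|\ge N_g(x)$ and (4).

(4) At $x=(g,\chi_\nu)$ we have $G(x)<1\le N_g(x)$. By part (2), $\|x\|=1+\delta\psi_g(x)$. Since $B_g(x)\le0$, we get $\psi_g(x)\le\varphi_g(x)\le\sum_{n>\nu}8^{-n}$. □

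By Proposition 3(1), limits of objective values can be realized or improved in $Z$. We need a way to return from $Z$ to $X$.

Let $p_j=(\pi_j,b^j)\in X$, $j=1,\dots,m$, and extend $d_j(x)=\|x-p_j\|$ to $Z$. Fix $z=(\xi,y)\in Z\setminus X$. An index $j$ is called *flat* if
$$d_j(z)=\langle g_j,\xi-\pi_j\rangle\quad\text{for some }g_j\in\pm\mathcal E.$$
By Proposition 3, the vector $g_j$ is then unique, and $\varphi_{g_j}(z-p_j)=0$.

By (3), $g_j\in\mathcal E_1$ implies $y\ge b^j$, and $-g_{j'}\in\mathcal E_1$ implies $y\le b^{j'}$. These two cases cannot both occur, since $y\notin c_0$. Replacing $z$ and all $p_j$ by their negatives changes the signs of the $g_j$ and preserves $d(z)$, $U$ and $V$. We may therefore assume that
$$-g_j\notin\mathcal E_1\quad\text{for every flat }j. \tag{5}$$

Let $g=\pm e$ with $e\in\mathcal E$. We call $v\in E$ *tangent* to $g$ if $v\in T_e$ and, in case $e\in\mathcal E_2$, the polynomial $Q_ev$ is nonzero and has a positive leading coefficient.

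**Proposition 4.** *Assume (5). For every $v\in E$ there are points $x_\nu\in X$ and numbers $\eta_\nu>0$ such that the quotients*
$$\Delta_{j,\nu}=\frac{d_j(x_\nu)-d_j(z)}{\eta_\nu}$$
*have the following properties:*

*(i) $\Delta_{j,\nu}\to-\infty$ if $j$ is not flat;*

*(ii) $\Delta_{j,\nu}\to\langle g_j,v\rangle$ if $j$ is flat;*

*(iii) $\Delta_{j,\nu}=\langle g_j,v\rangle$ for all large $\nu$ if $j$ is flat and $v$ is tangent to $g_j$.*

*Proof.* We truncate $y$ from the index $\nu$ on and move $\xi$ by $3^{-\nu}v$. The truncation gains an amount of order $2^{-\nu}$, which outweighs the step. For tangent $v$, the factor $4^n$ in (3) makes the step large enough to permit the truncation.

*Construction.* For each $e\in\mathcal E_2$ to which $v$ is tangent, put $\gamma^e_n=4^n(Q_ev)(n)-\langle e,v\rangle$. Choose $n_0$ and $\rho,K>0$ such that, for all these $e$,
$$\gamma^e_n\ge-K\quad(n<n_0),\qquad\gamma^e_n\ge\rho4^n\quad(n\ge n_0).$$

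Let $\sigma_n=\max_j|b^j_n|$, and let $\hat y_n$ be the point of $[-\sigma_n,\sigma_n]$ nearest to $y_n$. Then $\hat y\in c_0$ and $|y_n-\hat y_n|\le\|y\|_\infty$. Also, $\hat y_n$ lies between $y_n$ and $b^j_n$ for every $j$.

Since $y\notin c_0$, there is $\varepsilon>0$ with $|y_\nu-\hat y_\nu|\ge\varepsilon$ for infinitely many $\nu\ge n_0$. We let $\nu$ run through these indices. Put $\eta=\eta_\nu=3^{-\nu}$ and $x_\nu=(\xi+\eta v,y^\nu)\in X$, where
$$y^\nu_n=\begin{cases}y_n+K\eta,&n<n_0,\\ y_n,&n_0\le n<\nu,\\ \hat y_n,&n\ge\nu.\end{cases}$$

*Estimates.* Fix $j$, and write $x=z-p_j$ and $x'=x_\nu-p_j$. Since $|\hat y_n-b^j_n|=|y_n-b^j_n|-|y_n-\hat y_n|$, we have
$$\|y^\nu-b^j\|_\infty\le\|y-b^j\|_\infty+K\eta,\qquad R(x')\le R(x)+K\eta-\varepsilon2^{-\nu}.$$
The coordinates $n\ge\nu$ change $\varphi_g$ by $O(8^{-\nu})$, and the other modifications change it by $O(\eta)$.

Put $\kappa=\varepsilon2^{-\nu}/100$, so that $\eta/\kappa\to0$. There is a constant $C$ such that, for large $\nu$ and all $g\in\pm\mathcal E$,
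$$G(x')\le G(x)-\kappa,\qquad B_g(x')\le B_g(x)-\kappa,\qquad\varphi_g(x')\le\varphi_g(x)+C\eta. \tag{6}$$
Because $\theta C\eta-\theta^2\kappa\le C^2\eta^2/(4\kappa)$, it follows that
$$\psi_g(x')\le\psi_g(x)+o(\eta). \tag{7}$$

If $\psi_g(x)>0$, choose $\theta_0>0$ such that $\theta\varphi_g(x)+\theta^2B_g(x)\le\psi_g(x)/2$ for $0\le\theta\le\theta_0$. Then (6) gives
$$\psi_g(x')\le\max\{\psi_g(x)/2,\ \psi_g(x)-\theta_0^2\kappa\}+C\eta.$$
Consequently,
$$\frac{N_g(x')-N_g(x)}{\eta}\to-\infty\quad\text{if }\psi_g(x)>0. \tag{8}$$

*Assertion (i).* If $j$ is not flat, every $g$ with $N_g(x)=\|x\|$ has $\psi_g(x)>0$, so (8) applies to it. For the other $g$, estimate (7) shows that $N_g(x')$ eventually stays below $\|x\|$ by a fixed margin. Finally, $G(x')\le\|x\|-\kappa$. This proves (i).

*Assertion (ii).* Let $j$ be flat and $g=g_j$. Then
$$N_g(x')=\|x\|+\eta\langle g,v\rangle+\delta\psi_g(x'),$$
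and $0\le\psi_g(x')=o(\eta)$ by (7). For $g'\ne g$, Proposition 3(2) gives $N_{g'}(x)<G(x)\le\|x\|$. Together with (6) and (7), this shows that $\|x'\|=N_g(x')$ for large $\nu$. This proves (ii).

*Assertion (iii).* Suppose also that $v$ is tangent to $g=\pm e$. We must show that $\psi_g(x')=0$. By (4) and (6), $B_g(x')\le0$, so it suffices to verify that $\varphi_g(x')=0$.

The condition on the $E$-component is preserved because $v\in T_e$. If $e\in\mathcal E_1$, then $g=e$ by (5), and $y\ge b^j$ implies $y^\nu\ge b^j$. If $e\in\mathcal E_2$, the last condition in (3) is preserved provided that
$$y^\nu_n-y_n+\eta\gamma^e_n\ge0\quad\text{for all }n .$$
For $n<\nu$ this follows from the choice of $K$ and $n_0$. For $n\ge\nu$ and large $\nu$ it follows from $\eta\gamma_n^e\ge\rho(4/3)^\nu\ge\|y\|_\infty$. □

# 4 The case of regular simplices

We now let $E$ be an orthogonal sum of finitely many subspaces, called blocks. Each block $E'$ has a *size* $s\ge3$ and contains unit vectors $e_1,\dots,e_s$, called its *vertices*. There are two kinds of blocks.

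**Weber block of type $(k,s)$, where $1\le k\le s$.** Here $\dim E'=s$. The vertices form a regular simplex in a hyperplane with normal $e^\perp$, so that
$$\sum_je_j=0,\qquad\langle e_i,e_j\rangle=-\frac1{s-1}\quad(i\ne j).$$

The vectors $e_1,e_2,e^\perp$ are linearly independent. We can therefore choose a linear hyperplane $T\subseteq E'$ that contains $e_2$ but neither $e_1$ nor $e^\perp$. Since $e^\perp\notin T$, the functionals $\langle e_j,\cdot\rangle$ span the dual space of $T$.

We have $E'=T\oplus\mathbb Re_1$ and $\dim T=s-1\ge k-1$. So there is a linear map $Q$ on $E'$ with $Qe_1=0$ that maps $T$ onto a space of polynomials of dimension $k-1$.

All vertices are put into $\mathcal E_1$. Only $e_1$ is put into $\mathcal E_2$, with $Q_{e_1}=Q$. We set $T_{e_2}=T$, and $T_{e_j}=E'$ for $j\ne2$.

**Minimax block of size $s$.** Here $\dim E'=s-1$. The vertices $e_2,\dots,e_s$ form a regular simplex in the hyperplane $H$ orthogonal to $e_1$, so that
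$$\sum_{j\ge2}e_j=0,\qquad\langle e_i,e_j\rangle=-\frac1{s-2}\quad(2\le i<j).$$

We put $e_1$ into $\mathcal E_2$, with $Q_{e_1}=0$ and $T_{e_1}=E'$. If $s\ge4$, the other vertices are put into $\mathcal E_1\setminus\mathcal E_2$, with $T_{e_j}=H$. If $s=3$, then $e_3=-e_2$. In this case $e_2$ is put into $\mathcal E\setminus\mathcal E_1$, with $T_{e_2}=H$, and $e_3$ is not put into $\mathcal E$.

In the orthogonal sum, each $T_e$ is enlarged by all the other blocks, and each $Q_e$ is extended by zero on them. The requirements of Section 3 are then met. We shall use two consequences of the definitions:

- The vertices are exactly the vectors $g\in\pm\mathcal E$ with $-g\notin\mathcal E_1$. So Proposition 3(4) applies to every vertex, and under (5) every $g_j$ is a vertex.
- Whether $v$ is tangent to a vertex depends only on the component of $v$ in the block of that vertex.

In Sections 5 and 6, $X$ denotes the Banach space obtained from these data.

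# 5 The multiobjective Weber problem in the renormed space

**Theorem 3.**

*(1) If $E$ has a Weber block of type $(k,s)$, then $m_W(k)\le s$.*

*(2) Suppose that $l<k$ or $m<s$ holds for every Weber block of type $(k,s)$ in $E$. Then $V$ is closed for every Weber problem in $X$ with $l$ objectives and $m$ point facilities.*

*Proof.*

(1) Take the facilities $p_j=(-e_j,0)$, $j=1,\dots,s$, given by the vertices of this block. For $x=(\xi,y)\in X$, Proposition 3(3) gives
$$d_j(x)\ge1+\langle e_j,\xi\rangle. \tag{9}$$
Hence $\sum_jd_j(x)\ge s$. By Proposition 3(4), $d((0,\chi_\nu))\to\mathbf 1$. Therefore $(w,r)=(\mathbf 1,\mathbf 1)$ is a supporting pair.

The functionals $\langle e_j,\cdot\rangle$ span the dual space of $T$, and $Q|_T$ has rank $k-1$. So there are $c^1,\dots,c^{k-1}\in\mathbb R^s$ such that, for $\xi'\in T$,
$$Q\xi'=0\iff\sum_jc^i_j\langle e_j,\xi'\rangle=0\quad(i=1,\dots,k-1).$$
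Let $L$ be spanned by $\mathbf 1,c^1,\dots,c^{k-1}$. Suppose that $d(x)-\mathbf 1\in L^\perp$ for some $x=(\xi,y)\in X$, and let $\xi'$ be the component of $\xi$ in the block.

Orthogonality to $\mathbf 1$ forces equality in (9) for every $j$. Hence $\varphi_{e_j}(x-p_j)=0$ for every $j$. For $j=2$ this gives $\xi'\in T$, and orthogonality to the $c^i$ then gives $Q\xi'=0$. For $j=1$, condition (3) now reads
$$y_n\ge1+\langle e_1,\xi\rangle=d_1(x)\quad\text{for all }n.$$
As $y\in c_0$, we obtain $d_1(x)=0$. Then $\xi'=-e_1\notin T$, a contradiction. Thus $(S_k)$ fails, and Theorem 1(1) applies.

(2) Let $u\in\overline V$. By Proposition 3(1) there is $z\in Z$ with $F(z)\le u$. We may assume that $z\notin X$ and that (5) holds. It suffices to find $x\in X$ with $F(x)\le F(z)$.

If some index is not flat, apply Proposition 4 with $v=0$. Since all weights are positive, $F_i(x_\nu)<F_i(z)$ for every $i$ and large $\nu$.

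Suppose now that all indices are flat. For a block $E'$ put
$$f^i=\sum_{j:\,g_j\in E'}w^i_jg_j,\qquad i=1,\dots,l.$$
We claim that there is $v'\in E'$ with one of the following properties:

(a) $\langle f^i,v'\rangle<0$ for all $i$;

(b) $\langle f^i,v'\rangle=0$ for all $i$, and $v'$ is tangent to every $g_j\in E'$.

If no $g_j$ lies in $E'$, then $v'=0$ satisfies (b). Otherwise there are three cases.

*A minimax block.* If $e_1$ occurs among the $g_j$, then $v'=-e_1$ satisfies (a). If not, $v'=0$ satisfies (b).

*A Weber block with $m<s$.* Some vertex does not occur among the $g_j$. This vertex satisfies (a).

*A Weber block with $l<k$.* If $f^1,\dots,f^l$ are linearly independent, the equations $\langle f^i,v'\rangle=-1$ have a solution, and (a) holds. If they are dependent, the subspace
$$\{v'\in T:\langle f^i,v'\rangle=0\text{ for all }i\}$$
has codimension at most $l-1$ in $T$. The kernel of $Q|_T$ has codimension $k-1>l-1$. So the subspace contains a vector $v'$ with $Qv'\ne0$. After a change of sign if necessary, the leading coefficient of $Qv'$ is positive, and (b) holds.

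This proves the claim. Let $v$ be the sum of the vectors $v'$ over all blocks, and apply Proposition 4. If (a) holds in at least one block, then by (ii)
$$\frac{F_i(x_\nu)-F_i(z)}{\eta_\nu}\to\sum_jw^i_j\langle g_j,v\rangle<0\quad\text{for every }i.$$
If (b) holds in all blocks, then (iii) gives $F(x_\nu)=F(z)$ for large $\nu$. In both cases $u\in V$. □

# 6 The multiobjective minimax problem in the renormed space

**Theorem 4.**

*(1) If $E$ has a minimax block of size $s$, then some set of $s$ points in $X$ has no Chebyshev center. In particular, $m_M\le s$.*

*(2) If every block of $E$ has size greater than $m$, then $U$ is closed for any $m$ points in $X$.*

*Proof.*

(1) Take $p_j=(-e_j,0)$, where the $e_j$ are the vertices of this block. As before, (9) holds and $\mathbf 1\in\overline U$.

Suppose that $d(x)\le\mathbf 1$ for some $x=(\xi,y)\in X$. Since $\sum_{j\ge2}e_j=0$, equality holds in (9) for all $j\ge2$. So $\varphi_{e_2}(x-p_2)=0$, which gives $\langle e_1,\xi\rangle=0$. Then equality holds in (9) for $j=1$ as well. By (3), $y_n\ge1$ for all $n$, which is impossible. Hence $\max_jd_j(x)$ has infimum $1$ and does not attain it.

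(2) Let $r\in\overline U$. By Proposition 3(1) there is $z\in Z$ with $d(z)\le r$. Again we may assume that $z\notin X$ and that (5) holds. Every block has a vertex that does not occur among the $g_j$. We choose the component $v'$ of $v$ in each block as follows:

- in a Weber block, $v'$ is a missing vertex;
- in a minimax block in which $e_1$ is missing, $v'=0$;
- in any other minimax block, $v'=e_i-e_1$, where $e_i$ is a missing vertex.

For each flat $j$, either $\langle g_j,v\rangle<0$, or $\langle g_j,v\rangle=0$ and $v$ is tangent to $g_j$. Proposition 4 therefore gives $d(x_\nu)\le d(z)\le r$ for large $\nu$. Thus $r\in U$. □

# 7 The possible numbers of facilities

We can now show that Theorem 2 cannot be improved.

**Theorem 5.** *Let $\mu,\omega_1,\omega_2,\ldots\in\{3,4,\dots\}\cup\{\infty\}$. Suppose that, for every $l\ge1$,*
$$\mu\le\omega_{l+1}\le\omega_l,\qquad\text{and}\qquad\omega_{l+1}\ge l+1\ \text{ whenever }\ \omega_{l+1}<\omega_l.$$
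*Then $c_0$ has an equivalent norm for which*
$$m_W(l)=\omega_l,\qquad m_M(l)=\mu\quad(l\ge1),\qquad m_{WM}=\min_l\omega_l .$$

*Proof.* Put $\omega_0=\infty$. There are finitely many $k\ge1$ with $\omega_k<\omega_{k-1}$, and each satisfies $k\le\omega_k<\infty$. For each of them take a Weber block of type $(k,\omega_k)$. If $\mu<\infty$, add a minimax block of size $\mu$. If there are no blocks, take $E=\{0\}$ and $\mathcal E=\emptyset$. The resulting space $X$ is isomorphic to $c_0$.

Let $m<\omega_l$. Every Weber block with $k\le l$ has size $\omega_k\ge\omega_l>m$. Theorem 3(2) and Propositions 1 and 2 therefore give $m_W(l)\ge\omega_l$.

If $\omega_l<\infty$, let $k\le l$ be the first index with $\omega_k=\omega_l$. Then $E$ has a block of type $(k,\omega_l)$. By Theorems 2(3) and 3(1), $m_W(l)\le m_W(k)\le\omega_l$.

All blocks have size at least $\mu$, so Theorem 4 gives $m_M=\mu$. The value of $m_{WM}$ follows from Theorem 2(2). □

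We record two particular cases.

**Corollary 1.** *For every $l\ge1$, the space $c_0$ has an equivalent norm with the following properties.*

*(i) Converse duality holds for every Weber problem with at most $l$ objectives and any finite number of compact convex facilities.*

*(ii) It fails for a Weber problem with $l+1$ objectives and $\max\{3,l+1\}$ point facilities.*

*In a normed space with property (i), converse duality cannot fail for a Weber problem with fewer than $\max\{3,l+1\}$ compact convex facilities.*

*Proof.* In Theorem 5 take $\mu=3$, $\omega_k=\infty$ for $k\le l$, and $\omega_k=\max\{3,l+1\}$ for $k>l$. The last assertion follows from parts (2) and (3) of Theorem 2. □

**Corollary 2.** *The space $c_0$ has an equivalent norm in which converse duality holds for all multiobjective Weber problems and all Weber-minimax problems with compact convex facilities, although some set of three points has no Chebyshev center.*

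*Proof.* Take $\mu=3$ and $\omega_l=\infty$ for all $l$, and apply Theorem 4(1) to the space constructed in Theorem 5. □

*Remark 2.* By Theorem 1(1), Corollary 1 can also be read without reference to any dual. For point facilities in that space, the upper images of all Weber problems with $l$ objectives are closed, while some upper image with $l+1$ objectives is not. Thus the closedness hypothesis of the known converse duality theorems cannot be checked on Weber problems with a bounded number of objectives.

*Remark 3.* The proof of Proposition 4 uses the order structure of $c_0$. We do not know whether Theorem 5 remains true when $c_0$ is replaced by an arbitrary separable nonreflexive Banach space.

# References

[1] Boţ, R.I., Grad, S.-M., Wanka, G. (2009), *Duality in Vector Optimization*, Springer, Berlin.

[2] Boţ, R.I., Wanka, G. (2004), "An analysis of some dual problems in multiobjective optimization (I), (II)," *Optimization*, 53, 281-300, 301-324.

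[3] Das, S., Paul, T. (2023), "A study on various generalizations of generalized centers (GC) in Banach spaces," arXiv:2311.15818.

[4] Durier, R. (1995), "The general one center location problem," *Mathematics of Operations Research*, 20, 400-414.

[5] Hieu, D.H., Cuong, N.D. (2026), "Norm minimisation problems involving distances to convex sets," arXiv:2607.17276.

[6] Jahn, J. (1983), "Duality in vector optimization," *Mathematical Programming*, 25, 343-353.

[7] James, R.C. (1964), "Characterizations of reflexivity," *Studia Mathematica*, 23, 205-216.

[8] Kadets, V. (2011), "Under a suitable renorming every nonreflexive Banach space has a finite subset without a Steiner point," *Matematychni Studii*, 36, 197-200.

[9] Konyagin, S.V. (1988), "A remark on renormings of nonreflexive spaces and the existence of a Chebyshev center," *Moscow University Mathematics Bulletin*, 43(2), 55-56.

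[10] Papini, P.L. (2005), "Two new examples of sets without medians and centers," *TOP*, 13, 315-320.

[11] Rockafellar, R.T. (1970), *Convex Analysis*, Princeton University Press, Princeton.

[12] Veselý, L. (1993), "A characterization of reflexivity in the terms of the existence of generalized centers," *Extracta Mathematicae*, 8, 125-131.

[13] Veselý, L. (1997), "Generalized centers of finite sets in Banach spaces," *Acta Mathematica Universitatis Comenianae*, 66(1), 83-115.

[14] Veselý, L. (2001), "For a dense set of equivalent norms, a non-reflexive Banach space contains a triangle with no Chebyshev center," *Commentationes Mathematicae Universitatis Carolinae*, 42(1), 153-158.

[15] Wanka, G., Boţ, R.I., Vargyas, E. (2003), "Duality for the multiobjective location model involving sets as existing facilities," in Pardalos, P.M., Tseveendorj, I., Enkhbat, R. (eds.), *Optimization and Optimal Control*, World Scientific, 307-333.
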